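# Affine-scaling interior-point Newton methods without the strong second order condition: the worst-case number of steps needed to square the error

Claude

*Autonomous unpublished manuscript*

**Abstract**

The affine-scaling Newton method of Heinkenschloss, Ulbrich and Ulbrich converges superlinearly without strict complementarity if the strong second order sufficient condition holds. We determine what remains under the standard second order sufficient condition. Let $\nu$ be the number of nonpositive eigenvalues of the reduced Hessian.

We construct convex quadratic problems on which, from points arbitrarily close to the solution, the first $\nu$ steps do not reduce the maximum norm of the error. This holds for every deterministic choice of nonnegative diagonal scalings computed from past iterates, steps, function values and gradients. The bound is sharp: a new scaling squares the error within $\nu+1$ steps, provided that the objective is convex or a regularization constant is large enough. We also show that the original method, with parameter $1<p\le2$, can converge only linearly or be repelled by the solution on an open set of starting points.

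*Key words:* Bound constraints, affine scaling, degeneracy, second order conditions, lower bounds, multistep quadratic convergence.

## 1 Introduction

We study the local behavior of Newton methods for

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathcal B=\{x\in\mathbb R^n: a_i\le x_i\le b_i\},\tag{1}$$

where the bounds are finite and $a_i<b_i$.

**Assumptions.**

(A1) $f$ is of class $C^2$ near $\mathcal B$.

(A2) $\nabla^2f$ is Lipschitz continuous on $\mathcal B$.

At a point $x^k$ of the interior $\mathcal B^\circ$, the method of Heinkenschloss, Ulbrich and Ulbrich [9], called the HUU method below, selects $D_k=\operatorname{diag}(d_i)$ and $E_k=\operatorname{diag}(e_i)$ and computes

$$(D_k\nabla^2f(x^k)+E_k)(x^{k+1/2}-x^k)=-D_k\nabla f(x^k),\tag{2}$$

$$x^{k+1}=x^k+\sigma_k\,(P(x^{k+1/2})-x^k),\qquad \sigma_k=\max\{\sigma,\,1-\|P(x^{k+1/2})-x^k\|\}.\tag{3}$$

Here $P$ is the projection onto $\mathcal B$ and $\sigma\in(0,1)$ is fixed.

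To describe the scaling at a point $x$, let $\delta_i=\min\{x_i-a_i,b_i-x_i\}$. The Coleman–Li weight $d_i^{\rm CL}(x)$ of [5] equals $x_i-a_i$, $b_i-x_i$ or $\delta_i$ according as $\nabla f(x)_i$ is positive, negative or zero. For a fixed $p>1$, the HUU method takes $(d_i,e_i)=(d_i^{\rm CL}(x),|\nabla f(x)_i|)$ if

$$|\nabla f(x)_i|<\delta_i^p\quad\text{or}\quad\delta_i<|\nabla f(x)_i|^p.\tag{4}$$

If (4) fails, its three variants take $(1,|\nabla f(x)_i|)$, $(1,0)$ and $(d_i^{\rm CL}(x),0)$, respectively. The main result of [9] is the local estimate

$$\|x^{k+1}-\bar x\|\le C\|x^k-\bar x\|^{\min\{p,2\}}.\tag{5}$$

This estimate needs no strict complementarity, but it uses the *strong* second order sufficient condition. That condition is restrictive at degenerate solutions. For instance, in a linear least squares problem with zero residual it requires full column rank, whereas the standard condition only requires a unique solution in $\mathcal B$.

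We ask whether some other choice of $D_k$ and $E_k$ yields (5) under the standard condition. The answer is governed by the number $\nu$ of nonpositive eigenvalues of the reduced Hessian. The strong condition is the case $\nu=0$.

- No deterministic scaling rule based on first order information and past steps can guarantee progress in the maximum norm during the first $\nu$ steps, however good the starting point (Theorem 3). For rules that treat indistinguishable variables alike, one explicit quadratic in $3\nu+1$ variables shows this.
- A suitable rule squares the error within $\nu+1$ steps (Theorem 4). For nonconvex $f$ this requires a sufficiently large regularization constant.
- For $1<p\le2$, the HUU method itself can converge linearly, or leave a fixed neighborhood of the solution, on a convex quadratic in six variables (Theorem 7).

Thus the worst-case number of steps needed to square the error is exactly $\nu+1$.

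Among earlier results, the affine-scaling method of Kanzow and Klug [10] also assumes the strong condition. Quadratic convergence under the standard condition is known for methods that solve a quadratic program in each step [3]; see [11] for recent results under error bounds. It is also known for methods that identify the active set and place the identified variables on their bounds [6,7]. Our lower bound does not apply to these two types of methods. It measures the cost of using neither device. A related loss of speed occurs for the projected Levenberg–Marquardt method, for which linear convergence under a constrained error bound is proved in [1].

The lower bound uses the resisting oracle and zero-chain ideas of [4,14]. An ordinary chain does not suffice, because solving a linear system changes all of its variables at once. We build a chain whose links are orthogonal to the Newton steps. Our algorithm combines residual-based regularization [12], the identification technique of [7], and the familiar device of holding variables that have reached a bound, as in [13]. To our knowledge, the count $\nu+1$ is new in both directions.

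Section 2 contains the optimality conditions and the class of methods. The lower bound is proved in Section 3 and the matching upper bound in Section 4. Section 5 treats the HUU method.

**Notations.** $\|\cdot\|$ is the Euclidean norm and $\mathbf 1$ is the vector of ones. Index sets used as subscripts denote subvectors and submatrices.

## 2 Optimality conditions and the class of methods

Let $\bar x$ satisfy the first order necessary conditions for (1), and put $H=\nabla^2f(\bar x)$. After reflecting coordinates, we may assume that all active bounds are lower bounds. Set

$$\bar A=\{i:\bar x_i=a_i,\ \nabla f(\bar x)_i>0\},\quad \bar N=\{i:\bar x_i=a_i,\ \nabla f(\bar x)_i=0\},\quad \bar I=\{i:a_i<\bar x_i<b_i\},$$

$$T=\{s:s_{\bar A}=0\},\qquad \mathcal C=\{s\in T:s_{\bar N}\ge0\}.$$

The strong condition used in [9] states that $H$ is positive definite on $T$. The standard condition is

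**(SO)** there is $\alpha>0$ with $s^THs\ge\alpha\|s\|^2$ for all $s\in\mathcal C$.

We denote by $\nu(\bar x)$ the number of nonpositive eigenvalues of the reduced Hessian $H_{\bar I\cup\bar N,\bar I\cup\bar N}$. For convex $f$ this is its nullity.

If (SO) holds and $\bar N\ne\emptyset$, then $\nu(\bar x)\le|\bar N|-1$. Indeed, the subspace of $T$ on which all but one fixed component in $\bar N$ vanish lies in $\mathcal C\cup(-\mathcal C)$.

We need a standard error bound (cf. [8]) for the residual $\rho(x)=\|x-P(x-\nabla f(x))\|$.

**Lemma 1** *Under* (A1), (A2) *and* (SO) *there are $c_1,c_2>0$ such that $c_1\|x-\bar x\|\le\rho(x)\le c_2\|x-\bar x\|$ for all $x\in\mathcal B$ near $\bar x$.*

**Proof.** The upper bound holds because $\rho$ is Lipschitz continuous and $\rho(\bar x)=0$.

Put $s=P(x-\nabla f(x))-\bar x$. For $x$ near $\bar x$ we have $s\in\mathcal C$, $\nabla f(\bar x)^Ts=0$ and $\|x-\bar x-s\|=\rho(x)$. The projection inequality gives $\nabla f(x)^Ts\le\rho(x)\|s\|$. Expanding $\nabla f$ at $\bar x$, we obtain

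$$\alpha\|s\|\le(1+\|H\|)\rho(x)+O(\|x-\bar x\|^2).$$

Together with $\|x-\bar x\|\le\|s\|+\rho(x)$, this proves the lower bound. $\square$

The lower bound of Section 3 covers more than (2), (3). Consider any iteration that solves

$$(D_k\nabla^2f(x^k)+E_k)s^k=-v^k\tag{6}$$

with nonnegative diagonal matrices $D_k,E_k$ and then chooses $x^{k+1}$. If the matrix in (6) is singular, $x^{k+1}$ is undefined. A method can always avoid this by enlarging $E_k$. Let

$$U_k=\{i:\ \nabla f(x^j)_i=0\text{ for all } j\le k,\ \ s^j_i=0\text{ for all }j<k\}.$$

We require:

**(M)** If $i\in U_k$, then $v_i^k=0$. If in addition $s_i^k=0$, then $x_i^{k+1}=x_i^k$.

We also require one of the following two properties.

**(D)** *Deterministic first order scaling.* $D_k,E_k,v^k$ are functions of the bounds, of $x^j,f(x^j),\nabla f(x^j)$ for $j\le k$, and of $s^j$ for $j<k$. The point $x^{k+1}$ is a function of these data, of $s^k$, and of the restriction of $f$ to

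$$\{x:\ x_i=x_i^k\text{ for all }i\in U_k\text{ with }s^k_i=0\}.$$

**(S)** *Symmetric scaling.* Two indices in $U_k$ receive the same pair $(d_i,e_i)$ if they have the same bounds, the same starting value, and the same diagonal entries in $\nabla^2f(x^0),\dots,\nabla^2 f(x^k)$.

No continuity of the rules is assumed, and (D) permits arbitrary line searches and projected searches along $s^k$.

Every iteration of the form (2), (3) satisfies (M), and the HUU method satisfies both (D) and (S). The class also contains the projected Newton method [2] and the basic semismooth Newton methods for the minimum and Fischer–Burmeister functions, with or without residual-based diagonal regularization.

## 3 The lower bound

Fix $\nu\ge1$ and let $n=3\nu+1$ and $\mathcal B=[0,1]^n$. Write

$$x=(u_0,y_1,u_1,\dots,y_\nu,u_\nu),\qquad u_j\in\mathbb R,\quad y_j\in\mathbb R^2.$$

Let $\mathcal F_\nu$ be the compact family of convex quadratics

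$$f(x)=\frac12u_0^2+\frac12\sum_{j=1}^\nu\Big[(m_j^Ty_j-3u_{j-1})^2+(u_j-c_j^Ty_j)^2\Big],\tag{7}$$

where, up to interchanging the two components of $y_j$,

$$m_j=(2,1)^T,\qquad c_j=\frac{(-t_j,2)^T}{2-t_j},\qquad t_j\in[0,1].$$

Note that $m_j^T\mathbf 1=3$ and $c_j^T\mathbf 1=1$. We denote by $f_\nu^*$ the member with $m_j=(2,1)^T$ and $c_j=(-1,2)^T$ for all $j$.

**Lemma 2** *For every $f\in\mathcal F_\nu$, the point $\bar x=0$ is the unique solution of* (1), *condition* (SO) *holds with $\alpha=9^{-2\nu-1}$, and $\nu(\bar x)=\nu$.*

**Proof.** Since $\nabla f(0)=0$, we have $T=\mathbb R^n$ and $\mathcal C=\mathbb R^n_+$. Let $V$ be the subspace on which each $y_j$ has two equal components. It has codimension $\nu$.

Let $x\in\mathcal C\cup V$ and $R=(2f(x))^{1/2}=(x^THx)^{1/2}$. Then $|u_0|\le R$ and

$$\|y_j\|_1\le|m_j^Ty_j|\le3|u_{j-1}|+R,\qquad |u_j|\le2\|y_j\|_1+R.$$

By induction, $|u_j|$ and $\|y_j\|_1$ are at most $9^jR$. Hence $\|x\|\le3\cdot9^\nu R$. This proves uniqueness, (SO), and $\nu(\bar x)\le\nu$.

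Finally, (7) is a sum of $2\nu+1$ squares of linear forms, so the nullity of $H$ is at least $\nu$. $\square$

**Theorem 3** *Let $r\in(0,1)$ and $x^0=r\mathbf 1$, and consider a method that satisfies* (M). *If it satisfies* (S), *then the following holds for $f=f_\nu^*$. If it satisfies* (D), *then the following holds for some $f\in\mathcal F_\nu$, which may depend on the method and on $r$.*

*For every $k\le\nu$ such that $x^k$ is defined, the last component of $x^k$ equals $r$. In particular,*

$$\|x^k-\bar x\|_\infty\ge\|x^0-\bar x\|_\infty.$$

**Proof.** i. We first show that if $M=DH+E$ is nonsingular, then so are all its principal submatrices. Let $F=\{i:d_i>0\}$. For every index set $J$,

$$\det M_{JJ}=\prod_{i\in J\setminus F}e_i\ \prod_{i\in J\cap F}d_i\ \cdot\ \det\big(H_{FF}+D_{FF}^{-1}E_{FF}\big)_{J\cap F,\,J\cap F}.$$

Taking $J=\{1,\dots,n\}$ shows that $e_i>0$ for $i\notin F$, and that the positive semidefinite matrix $H_{FF}+D_{FF}^{-1}E_{FF}$ is positive definite. Thus all these determinants are positive.

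ii. Next we construct one link of the chain. Let $\hat D=\operatorname{diag}(d_1,d_2)$ and $\hat E=\operatorname{diag}(e_1,e_2)$ be nonnegative with $d_i+e_i>0$. We claim that there are an admissible pair $(m,c)$ and a vector $\hat s\in\mathbb R^2$ with

$$\hat D\,m\,(m^T\hat s-3)+\hat E\hat s=0,\qquad c^T\hat s=0.\tag{8}$$

Put $\lambda_i=e_i/d_i\in[0,\infty]$, and interchange the components if $\lambda_1>\lambda_2$. Let $t=1$ if $\lambda_1=\lambda_2$, and $t=\lambda_1/\lambda_2$ otherwise. Take $m=(2,1)^T$ and $c=(-t,2)^T/(2-t)$.

If $\lambda_1=\infty$, then $\hat D=0$ and $\hat s=0$ satisfies (8). Otherwise $\hat E\,(2,t)^T=\lambda_1\hat Dm$, and we take

$$\hat s=\frac{3\,(2,t)^T}{4+t+\lambda_1},\qquad\text{so that}\qquad m^T\hat s-3=\frac{-3\lambda_1}{4+t+\lambda_1}.$$

This gives (8). If $\lambda_1=\lambda_2$, then $(m,c)$ is the pair used in $f_\nu^*$.

iii. Let $L_k$ be the index set of the variables $u_k,y_{k+1},u_{k+1},\dots,y_\nu,u_\nu$, and let

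$$X_k=\{x:x_i=r\text{ for all }i\in L_k\}.$$

On $X_k$, the linear forms in (7) with $j>k$ vanish. Therefore the values of $f$ and $\nabla f$ on $X_k$ depend only on the first $k$ pairs $(m_j,c_j)$. Moreover, at points of $X_k$ the gradient vanishes in the components of $y_{k+1}$ and in $L_{k+1}$.

We prove by induction on $k\le\nu$ that

$$x^0,\dots,x^k\in X_k,\qquad s^j_{L_k}=0\quad\text{for } j<k.\tag{9}$$

Under (D) we choose the pairs $(m_j,c_j)$ during the induction. In that case we also show that the run up to $x^k$, if it is defined, depends only on the first $k$ pairs. If at some stage the run is undefined for all choices of the remaining pairs, we choose them arbitrarily and stop.

The case $k=0$ is trivial. Let (9) hold for some $k<\nu$. Then the indices of $y:=y_{k+1}$ and those in $L_{k+1}$ belong to $U_k$. By (M), $v^k$ vanishes there. Let $\hat D,\hat E$ be the blocks of $D_k,E_k$ that belong to $y$.

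Under (D), these blocks are determined by the first $k$ pairs, and we choose $(m,c)=(m_{k+1},c_{k+1})$ by part ii. Under (S), both diagonal entries of $\nabla^2f_\nu^*$ that belong to $y$ equal $5$. Hence $\lambda_1=\lambda_2$, and the pair of $f_\nu^*$ satisfies (8).

Let $M=D_kH+E_k$ be nonsingular, and let $J$ be the complement of $L_{k+1}$. By part i, we can define $s$ by

$$M_{JJ}s_J=-v_J^k,\qquad s_{L_{k+1}}=0.$$

The two equations that belong to $y$ read

$$\hat D\big[m(m^Ts_y-3s_{u_k})+cc^Ts_y\big]+\hat Es_y=0.$$

By (8), they are solved by $s_y=s_{u_k}\hat s$. For given $s_{u_k}$ this is the only solution, since $M_{yy}$ is nonsingular. Hence $c^Ts_y=0$.

The only variable in $L_{k+1}$ that is coupled to $J$ is $u_{k+1}$, and $(Hs)_{u_{k+1}}=-c^Ts_y=0$. Thus $s$ solves the full system (6), that is, $s^k=s$. Now (M) gives $x^{k+1}\in X_{k+1}$, which proves (9) for $k+1$.

The matrix $M_{JJ}$ depends only on the first $k+1$ pairs, and the affine space in (D) is contained in $X_{k+1}$. So under (D), $s^k$ and $x^{k+1}$ depend only on these pairs. This completes the induction.

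Since the index of $u_\nu$ belongs to every $L_k$, the theorem follows. $\square$

Because $r$ is arbitrary, Theorem 3 excludes every estimate of the form

$$\min_{k\le\nu}\|x^k-\bar x\|=o(\|x^0-\bar x\|).$$

Under (S) such an estimate fails for the single function $f_\nu^*$. Under (D) it cannot hold uniformly on $\mathcal F_\nu$. In particular, (5) fails in this sense already for $n=4$.

The theorem concerns estimates that hold in a whole neighborhood of $\bar x$. It makes no assertion about the asymptotic rate of an individual sequence.

## 4 An optimal algorithm and its local convergence analysis

A regularized Newton step either squares the error or leaves an error of almost zero curvature. By (SO), an error of the second kind points out of the feasible set. The projection therefore reveals a degenerate index, which we hold near its bound in the following steps.

**Algorithm 1**

Let $x^0\in\mathcal B^\circ$ with $\rho_0=\rho(x^0)>0$ and $\varepsilon>0$ be given. Set $A=\{i:|\nabla f(x^0)_i|\ge\sqrt{\rho_0}\}$ and $S_0=\emptyset$.

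For $k=0,1,2,\dots$:

1. Define $D_k$ and $E_k$ by
$$(d_i,e_i)=\begin{cases}(d_i^{\rm CL}(x^k),\,|\nabla f(x^k)_i|)&\text{if } i\in A,\\ (\rho_0,\,1)&\text{if } i\in S_k\setminus A,\\ (1,\,\varepsilon)&\text{else.}\end{cases}$$
2. Compute $x^{k+1/2}$ and $x^{k+1}$ from (2) and (3).
3. Set $S_{k+1}=S_k\cup\{i:x_i^{k+1/2}\notin[a_i,b_i]\}$.

The iterates remain in $\mathcal B^\circ$. If $\varepsilon$ is a function of $\rho_0$, the algorithm satisfies (M), (D) and (S).

**Theorem 4** *Let* (A1), (A2) *and* (SO) *hold, and let $\nu=\nu(\bar x)$. There are $C,\varepsilon_0>0$ and $K_0\ge1$ with the following property. If $x^0\in\mathcal B^\circ$ and*

$$0<\|x^0-\bar x\|\le\varepsilon_0,\qquad K_0\,\rho(x^0)\le\varepsilon\le\varepsilon_0,\tag{10}$$

*then $x^1,\dots,x^{\nu+1}$ are well defined and*

$$\min_{1\le k\le\nu+1}\|x^k-\bar x\|\le C\,\varepsilon\,\|x^0-\bar x\|.\tag{11}$$

*If $f$ is convex on $\mathcal B$, one can take $K_0=1$. The constants can be chosen uniformly for $f\in\mathcal F_\nu$.*

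For $\varepsilon=K\rho(x^0)$ with a fixed $K\ge K_0$, the right side of (11) is $O(\|x^0-\bar x\|^2)$.

For the proof we put $r=\|x^0-\bar x\|$, $w^k=x^{k+1/2}-\bar x$ and $G_k=\bar A\cup S_k$. Let $F_k$ be the complement of $G_k$. From (3) we have

$$x^{k+1}-\bar x=(1-\sigma_k)(x^k-\bar x)+\sigma_k(P(x^{k+1/2})-\bar x),\qquad 0\le1-\sigma_k\le\|x^{k+1/2}-x^k\|.\tag{12}$$

**Lemma 5** *Under the assumptions of Theorem 4, one can choose $\varepsilon_0$ and $K_0$, with $K_0=1$ for convex $f$, such that* (10) *implies the following for $k=0,\dots,\nu$. Step $k$ is well defined, and*

$$w^k_{G_k}=O(r^2),\qquad (Hw^k)_{F_k}=O(\varepsilon r),\qquad\|x^{k+1}-\bar x\|\le\|w^k\|+O(r^2).\tag{13}$$

*The implied constants do not depend on $x^0$, $\varepsilon$ or $K_0$.*

**Proof.** By Lemma 1, $\rho_0$ is of exact order $r$. Hence $r=O(\varepsilon)$, and $A=\bar A$ if $\varepsilon_0$ is small. We proceed by induction with the hypothesis

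$$x^k-\bar x=O(r),\qquad S_k\subset\bar A\cup\bar N,\qquad(x^k-\bar x)_{S_k}=O(r^2),\tag{14}$$

which is trivial for $k=0$.

Write $F=F_k$, $G=G_k$, $\Lambda=D_k^{-1}E_k=\operatorname{diag}(\lambda_i)$ and $Q=\nabla^2f(x^k)+\Lambda$. By Taylor's theorem, (2) is equivalent to

$$Qw^k=h,\qquad h=\Lambda(x^k-\bar x)-\nabla f(\bar x)+O(r^2).$$

For $i\in\bar A$ we have $\lambda_i=\nabla f(x^k)_i/(x_i^k-\bar x_i)$, and for $i\in S_k\setminus\bar A$ we have $\lambda_i=1/\rho_0$. In both cases (14) gives $1/\lambda_i=O(r)$ and $h_i=O(r)$. For $i\in F$ we have $\lambda_i=\varepsilon$ and $h_i=O(\varepsilon r)$.

Consequently, for small $r$ the matrix $Q_{GG}$ is positive definite with $Q_{GG}^{-1}=O(r)$, and its Schur complement is

$$\Sigma=Q_{FF}-Q_{FG}Q_{GG}^{-1}Q_{GF}=H_{FF}+\varepsilon I+O(r).$$

We claim that $\|\Sigma^{-1}\|\le2/\varepsilon$. If $f$ is convex, then $\Sigma-\varepsilon I$ is a Schur complement of a positive semidefinite matrix, and the claim follows.

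In general, choose $\varepsilon_0$ so that every negative eigenvalue of every principal submatrix of $H$ is at most $-2\varepsilon_0$. Then all eigenvalues of $H_{FF}+\varepsilon I$ have modulus at least $\varepsilon$. The term $O(r)$ has norm at most $\varepsilon/2$ if $K_0$ is large, which proves the claim.

It follows that

$$w^k_F=\Sigma^{-1}(h_F-Q_{FG}Q_{GG}^{-1}h_G)=O(r),\qquad w^k_G=Q_{GG}^{-1}(h_G-Q_{GF}w^k_F)=O(r^2),$$

and

$$(Hw^k)_F=h_F-\varepsilon w_F^k+O(r^2)=O(\varepsilon r).$$

By (12), $x^{k+1}-\bar x=\sigma_k(P(x^{k+1/2})-\bar x)+O(r^2)$. This completes (13) and gives $x^{k+1}-\bar x=O(r)$.

Since $w^k=O(r)$, the point $x^{k+1/2}$ can only violate bounds that are active at $\bar x$. For a violated bound we have $P(x^{k+1/2})_i=\bar x_i$. For $i\in S_k$ we have $|P(x^{k+1/2})_i-\bar x_i|\le|w_i^k|=O(r^2)$. Hence (14) holds for $k+1$.

Only finitely many conditions have been imposed on $\varepsilon_0$ and $K_0$. $\square$

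**Proof of Theorem 4.** By (13) and $r=O(\varepsilon)$, it suffices to show that

$$\min_{0\le k\le\nu}\frac{\|w^k\|}{\varepsilon r}$$

is bounded over all $(x^0,\varepsilon)$ that satisfy (10). Suppose that it tends to infinity along a sequence. After passing to a subsequence, the sets $S_0,\dots,S_{\nu+1}$ are constant and $w^k/\|w^k\|\to z^k$ for $k=0,\dots,\nu$. By (13),

$$z^k_{G_k}=0,\qquad(Hz^k)_{F_k}=0.$$

In particular, $z^k\in T$. For $l\ge k$ we have $G_l\supset G_k$, and therefore $(z^l)^THz^k=0$. Thus the form $s^THs$ vanishes on

$$Z=\operatorname{span}\{z^0,\dots,z^\nu\}\subset T.$$

By (SO), the unit vector $z^k$ does not lie in $\mathcal C$. So there is $i_k\in\bar N$ with $z^k_{i_k}<0$. Far enough along the sequence, $x^{k+1/2}$ violates the lower bound with index $i_k$. Hence $i_k\in S_{k+1}$, and

$$z^k_{i_k}\ne0,\qquad z^l_{i_k}=0\quad\text{for all }l>k.$$

The vectors $z^0,\dots,z^\nu$ are therefore linearly independent, and $\dim Z=\nu+1$.

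On the other hand, $H$ is positive definite on a subspace of codimension $\nu$ in $T$. This subspace contains a nonzero vector of $Z$, a contradiction.

For $f\in\mathcal F_\nu$, the constants in Lemmas 1 and 5 are uniform, because these quadratics are convex, have bounded Hessians, and share the same $\alpha$. In the argument above we may then let $f$ vary along the sequence and pass to a limit in the compact family $\mathcal F_\nu$. This proves the last assertion. $\square$

A convergent method is obtained by restarting.

- If $\nu$ is known, take $\varepsilon=K\rho_0$ with $K\ge K_0$, and restart from the point of smallest residual among $x^1,\dots,x^{\nu+1}$. By Lemma 1 and (11), the restart points converge locally q-quadratically.
- If neither $\nu$ nor $K_0$ is known, fix $1<q<p<2$, take $\varepsilon=\rho_0^{\,p-1}$, and restart as soon as $\rho(x^k)\le\rho_0^{\,q}$. Near $\bar x$, condition (10) holds, each cycle has at most $\nu+1$ steps, and the restart points converge with q-order $q$.

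## 5 Behavior of the original method

We first observe that the HUU method can only fail if a principal submatrix of $H$ is singular. The hypothesis below is known as b-regularity [8]. The proof follows [9], with a different argument for the invertibility of the Newton matrix.

**Proposition 6** *Let* (A1) *and* (A2) *hold, and let $H_{FF}$ be nonsingular whenever $\bar I\subset F\subset\bar I\cup\bar N$. Then every variant of the HUU method satisfies* (5) *near $\bar x$.*

**Proof.** Let $x=x^k$, $r=\|x-\bar x\|$, $\theta_i=d_i/(d_i+e_i)$ and $\Theta=\operatorname{diag}(\theta_i)$. Then (2) gives

$$(\Theta\nabla^2f(x)+I-\Theta)(x^{k+1/2}-\bar x)=(I-\Theta)(x-\bar x)-\Theta\nabla f(\bar x)+O(r^2).\tag{15}$$

For $i\in\bar A\cup\bar I$ and small $r$, the test (4) holds and the $i$th component on the right is $O(r^2)$. Moreover, $\theta_i\to0$ on $\bar A$ and $\theta_i\to1$ on $\bar I$ as $r\to0$.

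For $i\in\bar N$, the $i$th component is $e_i\delta_i/(d_i+e_i)+O(r^2)$. If (4) fails, then $e_i/d_i=O(r)$ and this is $O(r^2)$. If (4) holds, the fraction is at most $\min\{\delta_i,|\nabla f(x)_i|\}=O(r^p)$, and $\min\{d_i/e_i,\,e_i/d_i\}=O(r^{p-1}+r)$.

Thus every limit of the matrix in (15) has $\theta\in\{0,1\}^n$. Its determinant is $\det H_{FF}\neq0$, where $F=\{i:\theta_i=1\}$. So the inverses are bounded near $\bar x$, and (12) yields (5). $\square$

For convex $f$, this hypothesis is equivalent to the strong second order condition.

For $f_\nu^*$ and any $p>1$, the HUU matrix at $r\mathbf 1$ is singular: $E_0$ acts only on $u_0$, and $u_0=0$ on the kernel of $H$. The next example shows a failure that occurs on an open set and with nonsingular matrices.

Define the column vectors

$$q_1=(3,-1,-2),\qquad q_2=(-1,-2,3),\qquad q_3=(-2,3,-1),$$

and, for $x=(y,z)$ and $\ell\ge7$, consider

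$$\min_{y\in[0,1]^3,\ z\in[-\ell,1]^3}\ f(y,z)=\frac32\Big[\sum_{i=1}^3(y_i-q_i^Tz)^2+(\mathbf 1^Tz)^2\Big].\tag{16}$$

Since $q_1+q_2+q_3=0$, the relations $f=0$ and $y\ge0$ force $y=0$, and then $z=0$. Hence $\bar x=0$ is the unique solution and (SO) holds. Here $\nu(\bar x)=2$. Put

$$\varphi=\frac{4\ell-15}{\ell+19}\ \ge\ \frac12.$$

**Theorem 7** *Apply any variant of the HUU method with $1<p\le2$ and $\sigma\in(0,1)$ to* (16). *There are $R>0$ and an open set $X\subset\mathcal B^\circ$ with $0$ in its closure such that the following holds for all $x^0\in X$ with $\|x^0\|<R$.*

i. *If $7\le\ell<34/3$, the iterates are well defined and converge to $0$, and $\|x^{k+1}\|/\|x^k\|\to\varphi\in[\frac12,1)$.*

ii. *If $\ell>34/3$, the iterates are well defined until they leave the ball $\|x\|<R$, and they do leave it.*

**Proof.** Define the column vectors

$$\zeta_1=(-4,-1,5),\qquad \zeta_2=(-1,5,-4),\qquad \zeta_3=(5,-4,-1).$$

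With indices modulo 3,

$$q_i^T\zeta_i=-21,\qquad q_{i+1}^T\zeta_i=21,\qquad q_{i+2}^T\zeta_i=0,\qquad\mathbf 1^T\zeta_i=\mathbf 1^Tq_i=0.$$

Write $g_i=\partial f/\partial y_i=3(y_i-q_i^Tz)$, so that $\nabla_zf=-\sum_ig_iq_i+3(\mathbf 1^Tz)\mathbf 1$. We use the constants

$$\Omega=\operatorname{diag}(3\ell,1,2),\qquad \xi=\varphi\zeta_2-\zeta_1,\qquad\gamma=\frac3\ell\,\xi^T\Omega\xi,$$

$$\tau=\sqrt{483(1+\varphi^2)+42\varphi},\qquad \mu=\frac{21\tau}{\varphi^2}.$$

The number $\mu$ is a decreasing function of $\varphi$, so $\varphi\ge\frac12$ gives $\mu<2100$. Fix $K>3$ such that the interval $(1/K,K)$ contains $\mu/(3\varphi^2)$, $2\mu/\varphi^2$ and $(\gamma+63\tau)/\varphi^2$.

Let $X_i(r)$ be the set of points with

$$\|z-r\zeta_i\|<r^{3/2},\qquad\frac\mu2<\frac{y_i}{r^2}<\frac{3\mu}2,\qquad|g_{i+1}|<r^{5/2},\qquad\frac{y_{i+2}}{r^2},\ \frac{g_{i+2}}{r^2}\in\Big(\frac1K,K\Big).$$

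This set is open. It contains the point with $z=r\zeta_i$ and $(y_i,y_{i+1},y_{i+2})=(\mu r^2,21r,r^2)$. For small $r$ it lies in $\mathcal B^\circ$, and its points satisfy $\|x\|=(\sqrt{483}+o(1))r$.

We show that for small $r$ one step maps each $x\in X_i(r)$ into some $X_{i+1}(r')$ with

$$r'=(\varphi+o(1))\,r.\tag{17}$$

All Landau symbols refer to $r\to0$ and are uniform in $x$. By cyclic symmetry we may take $i=1$.

1. *The scaling.* Let $\Lambda=D^{-1}E=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3,\Lambda_z)$.

We have $g_1=63r+o(r)$ and $y_1<3150r^2<g_1^2\le g_1^p$. Hence $\lambda_1=g_1/y_1$.

Since $y_2=21r+o(r)$, every variant has $\lambda_2\le|g_2|/y_2=O(r^{3/2})$.

Both $y_3$ and $g_3$ are of exact order $r^2$. So (4) fails for $y_3$, and $\lambda_3=O(r^2)$.

Finally, $\nabla_zf=63r(-3,1,2)^T+o(r)$, and (4) holds for the components of $z$. Therefore

$$\Lambda_z=\frac{63r}{\ell}\,(\Omega+o(1)).$$

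2. *The Newton point.* The matrix $\nabla^2f+\Lambda$ is positive definite, because $\Lambda_z$ is positive definite and $f(y,0)=\frac32\|y\|^2$. The Newton point $x^+=x+s$ from (2) minimizes $f(x+s)+\frac12s^T\Lambda s$.

Comparison with $s=-x$ shows that the minimum is $O(r^3)$. Hence $s_z=O(r)$ and $y_i^+=q_i^Tz^++O(r^{3/2})$, so $s=O(r)$.

The equation $\nabla f(x^+)=-\Lambda s$ now gives $g_2^+=O(r^{5/2})$, $g_3^+=O(r^3)$ and

$$g_1^+q_1-3(\mathbf 1^Tz^+)\mathbf 1=\Lambda_zs_z+O(r^{5/2}).\tag{18}$$

Thus $g_1^+$ and $\mathbf 1^Tz^+$ are $O(r^2)$. It follows that

$$y_1^+=y_1(1-g_1^+/g_1)=y_1(1+O(r)),\qquad q_1^Tz^+=y_1^+-g_1^+/3=O(r^2).$$

Since $\zeta_2$ spans the orthogonal complement of $q_1$ and $\mathbf 1$, we have $z^+=r'\zeta_2+O(r^2)$ for some $r'=O(r)$. Multiplying (18) by $\zeta_2^T$ yields

$$\frac{r'}r=\frac{\zeta_2^T\Omega\zeta_1}{\zeta_2^T\Omega\zeta_2}+o(1)=\frac{12\ell-45}{3\ell+57}+o(1),$$

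which is (17). In particular, $s_z=r\xi+o(r)$. Multiplying (18) by $\xi^T$ and using $q_1^T\xi=21$, we obtain $g_1^+=(\gamma+o(1))r^2$.

3. *The projection.* We have $y_2^+=-21\varphi r+o(r)$ and $y_3^+=21\varphi r+o(r)$. So $P$ replaces $y_2^+$ by $0$ and changes nothing else. Hence

$$P(x^+)-x=r\,(0,-21,21\varphi,\xi)+o(r).$$

Since $\|\xi\|^2=42(1+\varphi+\varphi^2)$, this gives $1-\sigma_k=(\tau+o(1))r$.

The new iterate is $x'=P(x^+)+(1-\sigma_k)(x-P(x^+))$. The functions $g_1$ and $g_3$ are linear and do not involve $y_2$. Therefore

$$z'=r'\zeta_2+O(r^2),\qquad y_2'=(21\tau+o(1))r^2,\qquad g_3'=O(r^3),$$

$$y_1'=(1+O(r))\,y_1,\qquad g_1'=(\gamma+63\tau+o(1))r^2.$$

By (17) and the choice of $\mu$ and $K$, we have $x'\in X_2(r')$ for small $r$.

4. *Conclusion.* Let $X$ be the union of the sets $X_i(r)$ over $i=1,2,3$ and all sufficiently small $r$. If $R$ is small, one step maps every $x\in X$ with $\|x\|<R$ to a point $x'\in X$, and $\|x'\|/\|x\|\to\varphi$ uniformly as $\|x\|\to0$. Since $\varphi<1$ for $\ell<34/3$ and $\varphi>1$ for $\ell>34/3$, both assertions follow. $\square$

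For $\ell=7$ each step asymptotically halves the error, and for $\ell=16$ each step multiplies it by about $7/5$. The two problems differ only in bounds that are inactive at the solution.

## 6 Conclusions

The strong second order condition in [9] cannot be replaced by the standard one. For $1<p\le2$, the HUU method may then converge linearly or be repelled by the unique minimizer of a convex quadratic.

No deterministic first order scaling and no symmetric scaling restores a uniform one-step superlinear estimate. Within these classes, each nonpositive eigenvalue of the reduced Hessian costs exactly one additional Newton system in the worst case. Algorithm 1 attains this bound with the Newton equation and the projection of [9] unchanged.

We do not know whether randomized scalings can do better, or which asymptotic rate is optimal along individual sequences.
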